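# Distributed Output Observers of Logarithmic Dimension for Leader-follower Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual distributed observers place a copy of the leader's dynamics in every follower. For a leader with $p$ outputs and a minimal polynomial of degree $n$, the output based adaptive observer of Cai and Huang has $n(p+1)$ states per follower. We ask how many states are needed to recover the leader's output when the graph is static, the followers know their places in it, and there is no direct feedthrough. If the polynomial is known to all followers, $p\lceil\log_2(n+1)\rceil$ states suffice at every follower that does not hear the leader directly. For $p=1$ on a directed chain, we find the exact minimal total dimension of a linear time-invariant observer, which shows that this bound is optimal on long chains. Smooth nonlinear and time-varying observers on a chain need at least $p(1+\frac12+\dots+\frac1n)$ states per follower on average, which is asymptotically sharp for suitable $p$. Both lower bounds concern observers that can be initialized so that the error stays zero. If only the leader's neighbors know the polynomial, the other followers need at most $p\lceil\log_2L\rceil$ states on a graph of depth $L$. Given a common clock and a bound on the leader's growth rate, $O(p\log(n+1))$ states suffice at any depth.

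## 1 Introduction

A distributed observer supplies each follower of a multiagent system with an estimate of the leader's signal, using only local communication. The observer of Su and Huang [15] runs a copy of the leader system in each follower. Its adaptive version [3] also passes the leader's system matrix through the network. Cai and Huang [2] noticed that, to recover the leader's output, one can replace this matrix by its minimal polynomial. If the polynomial has degree $n$ and there are $p$ outputs, their observer has $n(p+1)$ states per follower.

It is natural to ask how much further the dimension can be reduced. The internal model principle for synchronization [16] suggests that little is left to gain, since diffusively coupled agents must each contain a model of the common trajectory. Results on observer order point the same way. For a plant of order $q$ observed by $N$ nodes with output ranks $p_i$, the reduced-order distributed observer of [5] has total dimension $Nq-\sum_ip_i$. Distributed functional observers are studied in [11], and the minimal order of a centralized functional observer in [4]. Realizations that respect a given graph are studied in [10]. Whether communication can substitute for internal-model memory is raised, in a disturbance rejection setting, in [9]. To our knowledge, no distributed observer for a general leader and graph has had a dimension per follower that is sublinear in $n$.

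In this paper, we show that the right order is $\log n$. As in [2], estimates and messages are functions of the observer states, so nothing is relayed instantaneously. Unlike [2], we let each follower use its position in a static graph, and we do not require the coupling to vanish at synchrony. Many followers can then share one internal model.

For a scalar output and linear time-invariant observers, the answer is exact. Apart from the leader's neighbors, followers with $d$ states can track a known leader over chains of every length if and only if $n\le 2^d-1$. The minimal total dimension on a chain is given by a formula involving the comparison count of merge sort. We also prove a logarithmic lower bound for smooth nonlinear observers, and we give adaptive designs of logarithmic dimension. The lower bounds use a standard consistency property of observers, stated as (O2) below.

Section 2 fixes the notation and the class of observers. Section 3 contains the designs and the lower bounds. Section 4 gives examples, and Section 5 concludes.

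## 2 Notation and Mathematical Preliminaries

### 2.1 Notation

We write $D=d/dt$, $\otimes$ for the Kronecker product, and $\operatorname{col}(\cdot)$ for vertical stacking. The real polynomials and rational functions are $\mathbb R[s]$ and $\mathbb R(s)$. For a polynomial vector $\Pi=\operatorname{col}(\pi_1,\dots,\pi_r)$, we put $\Pi(D)y=\operatorname{col}(\pi_1(D)y,\dots,\pi_r(D)y)$.

The relative degree $\rho(f)$ of $f\in\mathbb R(s)$ is the degree of its denominator minus that of its numerator, with $\rho(0)=\infty$. For a row, $\rho$ is the minimum over the entries. The relative degree of a determinant is at least the sum of those of its rows. Finally,
$$
W(b)=\sum_{k=1}^b\lceil\log_2k\rceil,\qquad \kappa_n=\sum_{k=1}^n2^{-\lfloor\log_2k\rfloor},\qquad H_n=\sum_{k=1}^n\frac1k .
$$

### 2.2 Preliminaries

The number $W(b)$ is the worst-case number of comparisons made by merge sort on $b$ items [7]. We need two elementary facts.

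**Lemma 2.1.** For positive integers $b,b',n$:

(i) $W(b+b')\le W(b)+W(b')+b+b'-1$;

(ii) $n+W(b)\ge\kappa_nb$, with equality for $b=2^{\lfloor\log_2n\rfloor}$.

*Proof:* Summation gives $W(b)=jb-2^j+1$ for $j=\lceil\log_2b\rceil$, and this $j$ maximizes the right side over the integers. Taking $j=\lceil\log_2(b+b')\rceil$, we get $W(b)+W(b')\ge(j-1)(b+b')-2^j+2$, which is (i).

For (ii), let $j=\lfloor\log_2n\rfloor$. Then $\kappa_n=j-1+(n+1)2^{-j}\in(j,j+1]$. Hence $n+\sum_{k\le b}(\lceil\log_2k\rceil-\kappa_n)$ is smallest at $b=2^j$, where it is zero. $\square$

Consider the leader $\dot v_0=S_0v_0$, $y_0=C_0v_0\in\mathbb R^p$. Let $a(s)$ be the minimal polynomial of $S_0$, with degree $n$ and coefficient vector $\alpha_0\in\mathbb R^n$. Following [2], we retain only the relation $a(D)y_0=0$. With $\zeta_0=\operatorname{col}(y_0,\dots,y_0^{(n-1)})$, it reads
$$
\dot\zeta_0=\mathcal S_0\zeta_0,\qquad y_0=\mathcal C_0\zeta_0, \tag{1}
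$$
where $\mathcal S_0$ is a block companion matrix and $(\mathcal C_0,\mathcal S_0)$ is observable. A *leader signal* is any output of (1).

The agents communicate over a static digraph on $\{0,1,\dots,N\}$, where node $0$ is the leader and $\mathcal N_i$ is the set of in-neighbors of node $i$.

**Assumption 1.** Every follower is reachable from node $0$.

Let $\ell_i$ be the distance from node $0$ to node $i$, and let $L=\max_i\ell_i$ be the depth of the graph. Follower $i$ is *informed* if $\ell_i=1$. For each uninformed follower $i$, we fix a parent $i'\in\mathcal N_i$ with $\ell_{i'}=\ell_i-1$. The *chain* is the graph $0\to1\to\dots\to N$.

The observer of [2] is
$$
\dot\alpha_i=\mu_\alpha\sum_{j}a_{ij}(\alpha_j-\alpha_i),\qquad
\dot\zeta_i=\mathcal S_i\zeta_i+\mu_\zeta\mathcal F_i\sum_{j}a_{ij}(y_j-y_i),\qquad y_i=\mathcal C_0\zeta_i, \tag{2}
$$
where the $a_{ij}$ are edge weights, and $\mathcal S_i$ and the Riccati gain $\mathcal F_i$ are computed from $\alpha_i$. Under Assumption 1, large enough gains give $y_i-y_0\to0$. This observer belongs to the class
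$$
\dot x_i=f_i\big(t,x_i,(w_j)_{j\in\mathcal N_i}\big),\qquad w_i=h_i(t,x_i),\qquad y_i=g_i(t,x_i), \tag{3}
$$
where $x_i\in\mathbb R^{d_i}$, $w_i$ is the message of follower $i$, $w_0=y_0$, and all maps are smooth. We call (3) a *distributed output observer* if the following hold for every leader signal.

**(O1)** For all initial states, the solution exists for $t\ge0$ and $y_i-y_0\to0$ for all $i$.

**(O2)** For some initial state, $y_i\equiv y_0$ for all $i$.

The observer is *LTI* if its maps are linear and independent of $t$. A family of observers indexed by an infinite set of values of $\alpha_0$ is *adaptive* if only the maps of the informed followers depend on $\alpha_0$. The observer (2) is adaptive, and it satisfies (O2) with $\alpha_i(0)=\alpha_0$ and $\zeta_i(0)=\zeta_0(0)$.

**Remark 2.1.** For an LTI observer, (O2) follows from (O1) when no root of $a$ has negative real part. Indeed, consider the spectral subspace of the joint system (1), (3) that belongs to the closed right half plane. It projects onto the state space of (1), and an error that starts in it and tends to zero must vanish identically.

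**Remark 2.2.** The absence of direct feedthrough in (3) is essential. If instantaneous relaying were allowed, the rule $y_i=y_{i'}$ would need no states at all.

## 3 Main Result

Our designs rest on one observation. If $u^+(s)=(s+\mu)u(s)-\beta$ with $\mu>0$, then the filter
$$
\dot z=-\mu z+u^+(D)y_0+\beta y_0
$$
tracks $u(D)y_0$. Starting from $u^+=a$, for which $u^+(D)y_0=0$, a string of $n$ such filters ends with $y_0$. These filters may sit in different followers, and the $k$th filter from the end can serve up to $k$ followers of a chain.

The next lemma shares the filters in a dyadic pattern, familiar from rectilinear Steiner arborescences [12]. It then spreads them evenly by a change of coordinates, in the manner of factorization by invariant subspaces [1].

**Lemma 3.1.** Let $P$ be monic of degree $\nu\ge1$, let $M\ge\nu$ be a power of two, and let $\lambda>0$. There exist vectors $\Pi_j\in\mathbb R[s]^{r_j}$, $1\le j\le M$, each with first entry $1$, and real matrices $A_j,B_j$ such that, for $2\le j\le M$,
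$$
s\Pi_j\equiv A_j\Pi_j+B_j\Pi_{j-1}\pmod P,\qquad r_j\le\big\lceil\log_2\min\{\nu+1,\,M-j+2\}\big\rceil, \tag{4}
$$
and the eigenvalues of $A_j$ lie in $(-\infty,-\lambda)$. If $\nu=M$, the congruences are equalities.

*Proof:* A *cell* is a pair $c=(k,I)$, where $1\le k\le\nu$ and $I$ belongs to the partition of $\{1,\dots,M\}$ into intervals of length $2^{\lfloor\log_2k\rfloor}$. Put
$$
\operatorname{hi}(c)=\min I,\qquad \operatorname{lo}(c)=\max\{1,\ \max I-k+1\}.
$$
Since $|I|\le k$, we have $\operatorname{lo}(c)\le\operatorname{hi}(c)$. For $k<\nu$, let $c^+=(k+1,I^+)$ be the cell with $I^+\supset I$. Then
$$
\operatorname{hi}(c^+)\le\operatorname{hi}(c),\qquad \operatorname{lo}(c^+)\ge\operatorname{lo}(c)-1 .
$$
The cell $o_j=(1,\{j\})$ has $\operatorname{lo}(o_j)=\operatorname{hi}(o_j)=j$.

Choose distinct numbers $\mu_c>\lambda$. Going down from $k=\nu$, define monic polynomials $u_c$ of degree $k-1$ and constants $\beta_c$ by the division
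$$
u_{c^+}=(s+\mu_c)u_c-\beta_c,
$$
where $u_{c^+}$ means $P$ if $k=\nu$. In particular, $u_{o_j}=1$.

Let $X$ be the real vector space with the cells as a basis. Extend $c\mapsto u_c$ to a linear map $u:X\to\mathbb R[s]$, and define $T:X\to X$ by
$$
Tc=-\mu_cc+c^++\beta_c\,o_{\operatorname{hi}(c)-1}.
$$
The second term is omitted if $k=\nu$, and the third if $\operatorname{hi}(c)=1$. Order the cells by increasing $\operatorname{hi}$, breaking ties by decreasing $k$. Then $T$ is triangular, with the distinct real eigenvalues $-\mu_c$.

Let $E_j$ be spanned by the cells with $\operatorname{hi}\le j$, and $G_j$ by those with $\operatorname{lo}\ge j$. The inequalities above give
$$
TE_j\subset E_j,\qquad TG_j\subset G_{j-1},\qquad E_{j-1}\cap G_j=0,\qquad o_j\in E_j\cap G_j .
$$
Moreover,
$$
u(Tx)\equiv s\,u(x)\pmod P\qquad\text{for }x\in G_2. \tag{5}
$$
If $\nu=M$, the only cell with $k=\nu$ has $\operatorname{lo}=1$, so (5) is an equality.

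Next, we construct $T$-invariant subspaces $X=F_M\supset\dots\supset F_0=0$ with $E_j\subset F_j$ and $F_j\oplus G_{j+1}=X$. Suppose $F_j$ is given. It is spanned by eigenvectors of $T$, it contains $E_{j-1}$, and $F_j+G_j=X$. Since $E_{j-1}\cap G_j=0$, adding some of these eigenvectors to $E_{j-1}$ gives a complement $F_{j-1}$ of $G_j$.

Put $X_j=F_j\cap G_j$. Then $F_j=X_1\oplus\dots\oplus X_j$ and $G_j=X_j\oplus\dots\oplus X_M$. Hence $o_j\in X_j$, and for $j\ge2$,
$$
TX_j\subset F_j\cap G_{j-1}=X_{j-1}\oplus X_j .
$$
List a basis of $X_j$, beginning with $o_j$, as a column $\xi_j$. Write $T\xi_j=A_j\xi_j+B_j\xi_{j-1}$ and set $\Pi_j=u(\xi_j)$. Then (5) gives the congruence in (4). The eigenvalues of $A_j$ are those of $T$ on $F_j/F_{j-1}$.

Finally, for $j\ge2$, $r_j$ is the number of cells with $\operatorname{lo}=j$. These correspond to the integers $k\le\min\{\nu,M-j+1\}$ for which $2^{\lfloor\log_2k\rfloor}$ divides $j+k-1$. Each range $2^m\le k<2^{m+1}$ contains at most one such $k$, which proves the bound on $r_j$. $\square$

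We now define the observer. Fix $\lambda>0$ and a power of two $M\ge\max\{n,L\}$, and apply Lemma 3.1 with $P=a$ or $P=s^M$. Choose $\mathcal F$ so that the eigenvalues of $\mathcal S_0-\mathcal F\mathcal C_0$ have real parts below $-\lambda$. Let $\Gamma$ be the matrix with $\Pi_{M-L+1}(D)y_0=\Gamma\zeta_0$ along (1). An informed follower runs
$$
\dot\zeta_i=\mathcal S_0\zeta_i+\mathcal F(y_0-y_i),\qquad y_i=\mathcal C_0\zeta_i, \tag{6}
$$
and sets $z_i=\Gamma\zeta_i$. An uninformed follower runs
$$
\dot z_i=(A_j\otimes I_p)z_i+(B_j\otimes I_p)z_{i'},\qquad j=M-L+\ell_i, \tag{7}
$$
and takes the first $p$ entries of $z_i$ as $y_i$.

**Theorem 3.1.** Under Assumption 1, for either choice of $P$, (6)–(7) is an LTI distributed output observer with $y_i-y_0=O(e^{-\lambda t})$. Each informed follower has $pn$ states. For the uninformed followers:

(i) if $P=a$, then $d_i\le p\lceil\log_2\min\{n+1,\,L-\ell_i+2\}\rceil$;

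(ii) if $P=s^M$, the observer is adaptive over all $\alpha_0\in\mathbb R^n$, and $d_i\le p\lceil\log_2(L-\ell_i+2)\rceil\le p\lceil\log_2L\rceil$.

*Proof:* The functions $\zeta_i=\zeta_0$ and $z_i=\Pi_{M-L+\ell_i}(D)y_0$ solve (6)–(7). In case (i), this follows from (4) and $a(D)y_0=0$. In case (ii), it follows because (4) holds with equality. Along this solution $y_i=y_0$, so (O2) holds.

The deviation from this solution obeys a block triangular linear system whose diagonal blocks are $\mathcal S_0-\mathcal F\mathcal C_0$ and $A_j\otimes I_p$. This gives (O1) and the rate. The dimensions follow from (4). In case (ii), $A_j$ and $B_j$ do not depend on $\alpha_0$. $\square$

**Remark 3.1.** A parent needs to transmit only $(B_j\otimes I_p)z_{i'}$, so the same bounds hold for the information exchange. This signal does not in general vanish at synchrony, which is why the internal model principle of [16] does not apply.

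We next show that Theorem 3.1 is optimal for $p=1$. An LTI observer on the chain has the form
$$
\dot x_i=A_ix_i+B_ix_{i-1},\qquad y_i=c_ix_i,
$$
where the matrices are now arbitrary, $x_0=y_0$, $d_0=1$ and $c_0=1$. By (O2), each $c_i\ne0$. Regard $x_l$ as a free input. The transfer rows from $x_l$ to $y_i$ and to $e_i=y_i-y_{i-1}$ are
$$
\Phi_{l,i}=c_i(sI-A_i)^{-1}B_i\cdots(sI-A_{l+1})^{-1}B_{l+1},\qquad \Psi_{l,i}=\Phi_{l,i}-\Phi_{l,i-1},
$$
with $\Phi_{l,l}=c_l$. They satisfy
$$
\rho(\Phi_{l,i})\ge i-l,\qquad \rho(\Psi_{l,i})\ge i-l-1. \tag{8}
$$

Call the interval $[l,m]$ *transparent* if $c_l$ is not in the $\mathbb R(s)$-span of $\Psi_{l,l+1},\dots,\Psi_{l,m}$. Equivalently, some rational input $x_l$ makes $y_l=\dots=y_m=1$. Singletons are transparent, and so are subintervals of a transparent interval. Informally, a transparent interval can carry a common output without using the leader's model.

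**Lemma 3.2.** Let $[l,m]$ be transparent, and let $b=m-l+1$.

(i) $d_{l+1}+\dots+d_m\ge W(b)$.

(ii) If $m<N$ and $[l,m+1]$ is not transparent, then $d_{l+1}+\dots+d_{m+1}\ge n+W(b)$. Moreover, $a$ divides a nonzero polynomial that is constructed only from $c_l$ and the matrices of followers $l+1,\dots,m+1$.

*Proof:* A *probe at $j$* is a vector $\eta\in\mathbb R^{d_j}$ with $c_j\eta=0$. Its *response* is the column whose $i$th entry is $\Psi_{j,i}\eta$ for $i>j$ and $0$ for $i\le j$.

*Step 1.* We show by induction on $b$ that there are $b-1$ probes, at nodes of $[l,m-1]$, whose responses in the rows $l+1,\dots,m$ form a nonsingular matrix $\Theta$ with
$$
\rho(\det\Theta)\ge W(b). \tag{9}
$$
For $b=1$, the empty determinant is $1$.

Let $b>1$. Call $i\in[l+1,m]$ a *pivot* if $\Psi_{l,i}$ is not in the span of $\Psi_{l,l+1},\dots,\Psi_{l,i-1}$. Let the pivots be $i_1<\dots<i_r$, and put $i_{r+1}=m+1$. We have $i_1=l+1$ because $\Psi_{l,l+1}(\infty)=-c_l\ne0$. Let $J_k=[i_k,i_{k+1}-1]$ have $b_k$ elements, and put $\sigma_k=i_{k+1}-l$. Then $\sigma_0=1$, $\sigma_k=\sigma_{k-1}+b_k$ and $\sigma_r=b$.

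By transparency,
$$
\Omega=\operatorname{col}(c_l,\Psi_{l,i_1},\dots,\Psi_{l,i_r})
$$
has rank $r+1$. We can therefore choose a real vector $\eta_0$ with $c_l\eta_0=1$, and probes $\eta_1,\dots,\eta_r$ at $l$, such that
$$
\Delta:=\det\big(\Omega\,[\eta_0\ \cdots\ \eta_r]\big)=\det[\Psi_{l,i_k}\eta_{k'}]_{k,k'=1}^r\ne0 .
$$
The row $\Phi_{l,m}-c_l=\sum_{i=l+1}^m\Psi_{l,i}$ is a combination of the pivot rows. Replacing the first row of $\Omega$ by $\Phi_{l,m}$ thus leaves $\Delta$ unchanged. By (8),
$$
\rho(\Delta)\ge(m-l)+\sum_{k=1}^r(i_k-l-1)=\sum_{k=1}^r(\sigma_k-1). \tag{10}
$$

Take the probes $\eta_1,\dots,\eta_r$ together with those given by induction for $J_1,\dots,J_r$, whose matrices we denote by $\Theta_k$. This makes $r+\sum_k(b_k-1)=b-1$ probes.

If $i\in J_k$ is not a pivot, then $\Psi_{l,i}$ is a combination of $\Psi_{l,i_1},\dots,\Psi_{l,i_k}$. Subtract the same combination of rows from row $i$ of $\Theta$. This clears row $i$ in the columns of the probes at $l$. It leaves the columns belonging to $J_k,\dots,J_r$ unchanged, because they vanish in all rows up to $i_k$. The nonpivot rows and the columns of $J_1,\dots,J_r$ now form a block triangular matrix with diagonal blocks $\Theta_k$. Hence
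$$
\det\Theta=\pm\Delta\prod_{k=1}^r\det\Theta_k\ne0. \tag{11}
$$
By (10) and Lemma 2.1(i),
$$
\rho(\det\Theta)\ge\sum_{k=1}^r\big(\sigma_k-1+W(b_k)\big)\ge\sum_{k=1}^r\big(W(\sigma_k)-W(\sigma_{k-1})\big)=W(b).
$$

*Step 2.* Let $Q_i$ have as columns the chosen probes at node $i>l$, and let $v=\operatorname{col}(v_i)$ collect one variable for each of these probes. Let $R(s)$ be the polynomial system matrix [14] that maps $(x_l,\dots,x_m,v)$ to
$$
(sI-A_i)(x_i-Q_iv_i)-B_ix_{i-1},\qquad c_ix_i-c_{i-1}x_{i-1}\qquad(l<i\le m). \tag{12}
$$
Restrict $x_l$ to the span of $\eta_1,\dots,\eta_r$. The resulting matrix is square, and eliminating $x_{l+1},\dots,x_m$ leaves the Schur complement $\Theta$. Thus $\chi\det\Theta$ is a nonzero polynomial, where $\chi=\prod_{i=l+1}^m\det(sI-A_i)$. It follows that $\deg\chi\ge\rho(\det\Theta)$, and (9) gives (i).

*Step 3.* Suppose $[l,m+1]$ is not transparent. We keep the notation above, with $r=0$ if $b=1$. Now $c_l$ is a combination of $\Psi_{l,i_1},\dots,\Psi_{l,i_{r+1}}$, so these $r+1$ rows are another basis of the row space of $\Omega$. Therefore
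$$
\Delta':=\det[\Psi_{l,i_k}\eta_{k'}]_{1\le k\le r+1,\ 0\le k'\le r}\ne0,
$$
and (8) shows that $\Delta'$ also satisfies the bound (10).

Enlarge $\Theta$ to $\Theta'$ by adding the row $m+1$ and the column $(\Psi_{l,i}\eta_0)_i$. The same row operations give (11) with $\Theta',\Delta'$ in place of $\Theta,\Delta$. Hence $\det\Theta'\ne0$ and $\rho(\det\Theta')\ge W(b)$.

Define $R'$ and $\chi'$ as in Step 2, with $l<i\le m+1$ and with $x_l$ unrestricted. In a basis of $\mathbb R^{d_l}$ that extends $\eta_0,\dots,\eta_r$, the polynomial
$$
\varphi=\chi'\det\Theta'
$$
is, up to sign, a nonzero maximal minor of $R'$. So $R'$ has full row rank. Since $v$ has $b-1-r$ entries and there are $b$ error rows, the kernel of $R'$ over $\mathbb R(s)$ has dimension $d_l-r-1$.

The solutions with $v=0$ and $\Omega x_l=0$ already form a space of this dimension. Hence $c_lx_l=0$ on the whole kernel. The row $\hat c$ that represents $c_lx_l$ is therefore $\psi R'$ for some rational row $\psi$. By Cramer's rule, $\varphi\psi$ is polynomial.

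Substitute $D$ for $s$ in the polynomial identity $\varphi\hat c=(\varphi\psi)R'$. Apply it, with $v=0$, to a solution given by (O2). All the expressions (12) vanish along this solution, so $\varphi(D)y_0=0$. As this holds for every leader signal, $a$ divides $\varphi$. Consequently,
$$
\deg\chi'=\deg\varphi+\rho(\det\Theta')\ge n+W(b),
$$
which proves (ii). $\square$

**Theorem 3.2.** Let $p=1$ and let the graph be the chain.

(i) The minimal total dimension $\sum_{i=1}^Nd_i$ of an LTI distributed output observer is
$$
d^*(n,N)=\min\Big\{\sum_k\big(n+W(b_k)\big):\ b_k\ge1,\ \sum_kb_k=N\Big\},
$$
where the minimum is over all partitions of $N$ into positive integers. Moreover, $d^*(n,N)\ge\kappa_nN$ and $d^*(n,N)/N\to\kappa_n$ as $N\to\infty$.

(ii) If $N>n^2$, every such observer has an uninformed follower with at least $\lceil\log_2(n+1)\rceil$ states.

(iii) The minimal total dimension of an adaptive LTI distributed output observer is $n+W(N)$.

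*Proof:* (i) On a chain of $b$ followers, Theorem 3.1 uses at most $n+W(b)$ states. Connect such blocks in series, with the first follower of each later block using its predecessor's estimate in place of $y_0$. The error system is still a stable cascade, so $d^*(n,N)$ states suffice.

Conversely, $[0,1]$ is not transparent, since $\Psi_{0,1}$ is a nonzero scalar. Lemma 3.2(ii) gives $d_1\ge n$. Starting at follower $1$, cut $[1,N]$ greedily into maximal transparent intervals $[l_k,m_k]$ of sizes $b_k$. For every interval but the last, followers $l_k+1,\dots,m_k+1$ have at least $n+W(b_k)$ states. For the last, followers $l_k+1,\dots,N$ have at least $W(b_k)$ states. These sets of followers are disjoint, so
$$
d_2+\dots+d_N\ge d^*(n,N)-n. \tag{13}
$$
This proves the formula. The claims about $\kappa_n$ follow from Lemma 2.1(ii).

(ii) Let $j=\lfloor\log_2n\rfloor$, so that $\kappa_n\ge j+1/n$. By (13), $d_2+\dots+d_N\ge jN+N/n-n>jN$. Some uninformed follower therefore has at least $j+1=\lceil\log_2(n+1)\rceil$ states.

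(iii) Theorem 3.1(ii) gives the upper bound, and $d_1\ge n$ as before. For $l\ge1$, Lemma 3.2 does not use the dynamics of follower $1$, so we may replace $x_1$ by $\operatorname{col}(y_1,w_1)$. All the data in the lemma are then independent of $\alpha_0$. A nonzero polynomial has only finitely many monic divisors, so the case of Lemma 3.2(ii) cannot occur for $l=1$. Thus $[1,N]$ is transparent, and $d_2+\dots+d_N\ge W(N)$. $\square$

We now allow nonlinear and time-varying observers and any $p$. For the remaining designs, fix $\mu>0$ and define monic polynomials $u_k$ and constants $\beta_k$ by
$$
u_{n+1}=a,\qquad u_{k+1}=(s+\mu)u_k-\beta_k\quad(k=n,\dots,1), \tag{14}
$$
so that $u_1=1$.

**Theorem 3.3.** (i) On the chain, every smooth system (3) that satisfies (O2) has
$$
\min\{d_1,pn\}+d_2+\dots+d_N\ge pH_nN .
$$

(ii) Under Assumption 1, there is an LTI distributed output observer with $pn$ states at each informed follower and $\sum_{k=1}^n\lceil p/k\rceil$ states at each uninformed follower.

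In particular, if $1,\dots,n$ all divide $p$, the minimal average dimension on the chain tends to $pH_n$ as $N\to\infty$.

*Proof:* (i) We quantize, as in the definition of information dimension [13], and then adapt the sliding-window converse for multilevel diversity coding [6].

For each $\zeta_0(0)\in[0,1]^{pn}$, select an initial state as in (O2). The selected states are bounded on some set $Z$ of positive outer measure. This set meets at least $c\varepsilon^{-pn}$ cubes of the grid of mesh $\varepsilon$, for some $c>0$. Choose one point of $Z$ in each cube that it meets, and let $\zeta_0(0)$ be uniformly distributed on these points.

Let $X_i$ and $Y_k$ be the grid cubes containing $x_i(0)$ and $y_0^{(k-1)}(0)$. Write $\mathsf H$ for Shannon entropy, $Y_{<k}=(Y_1,\dots,Y_{k-1})$ and $\Lambda=\ln(1/\varepsilon)$. As $\varepsilon\to0$, we have $\mathsf H(Y_1,\dots,Y_n)=pn\Lambda+O(1)$ and $\mathsf H(Y_k)\le p\Lambda+O(1)$. Each $X_i$ is a function of $(Y_1,\dots,Y_n)$ and takes $O(\varepsilon^{-d_i})$ values. Hence
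$$
\mathsf H(Y_k\mid Y_{<k})=p\Lambda+O(1),\qquad \mathsf H(X_i)\le\min\{d_i,pn\}\Lambda+O(1). \tag{15}
$$

Let $X_{i,m}=(X_{i-m+1},\dots,X_i)$, with indices taken modulo $N$. Differentiate $y_i\equiv y_0$ a total of $k-1$ times. This expresses $y_0^{(k-1)}(0)$ as a smooth function of the lower derivatives of $y_0$ at $0$ and of the states $x_j(0)$ with $\max\{1,i-k+1\}\le j\le i$. The function is Lipschitz on bounded sets, so
$$
\mathsf H(Y_k\mid X_{i,k},Y_{<k})=O(1). \tag{16}
$$

Define $\phi_k(m)=N^{-1}\sum_i\mathsf H(X_{i,m}\mid Y_{<k})$. Submodularity of entropy gives $\phi_k(m+1)+\phi_k(m-1)\le2\phi_k(m)$. Since $\phi_k(0)=0$, the ratio $\phi_k(m)/m$ is nonincreasing in $m$. By (15), (16) and the chain rule, for $1\le k\le n$,
$$
\frac{\phi_k(k)}k=\frac{p\Lambda+\phi_{k+1}(k)}k+O(1)\ge\frac{p\Lambda}k+\frac{\phi_{k+1}(k+1)}{k+1}+O(1).
$$
Summing over $k$ yields $N^{-1}\sum_i\mathsf H(X_i)\ge pH_n\Lambda+O(1)$. Now use (15), divide by $\Lambda$, and let $\varepsilon\to0$.

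(ii) We use generic coefficients, as in algebraic network coding [8]. For $1\le k\le n$ and $2-k\le j\le L$, define matrices $K_{j,k}$ of size $\lceil p/k\rceil\times p$ by
$$
K_{j,k}=U_{j,k}K_{j,k+1}+V_{j,k}K_{j-1,k+1}\qquad(k<n),
$$
where the entries of $K_{j,n}$, $U_{j,k}$ and $V_{j,k}$ are free parameters. We claim that each $\det K_{j,1}$ is a nonzero polynomial in these parameters.

Fix $j$. Consider the layered graph whose $k$th layer consists of the vertices $(j-k+m,k)$, $1\le m\le k$. From the $m$th vertex of layer $k<n$, send the flows
$$
\frac{(k+1-m)p}{k(k+1)}\qquad\text{and}\qquad\frac{mp}{k(k+1)}
$$
to the $m$th and $(m+1)$st vertices of layer $k+1$, respectively. Every vertex of layer $k$ then carries exactly $p/k$. By the integrality theorem for network flows, there are $p$ paths from $(j,1)$ to layer $n$ that use each vertex of layer $k$ at most $\lceil p/k\rceil$ times.

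Give each path its own row in every matrix $K$ that it visits. Put the $p$ distinct unit rows at the ends of the paths, and let the $U$ and $V$ copy rows along the paths. Then $K_{j,1}$ is a permutation matrix, which proves the claim.

Choose the parameters so that $K_{1,1},\dots,K_{L,1}$ are all invertible. An informed follower runs (6) and forms from $\zeta_i$ the estimates $z_{i,k}$ of $K_{1,k}u_k(D)y_0$. An uninformed follower with $\ell_i=j$ runs, for $1\le k\le n$,
$$
\dot z_{i,k}=-\mu z_{i,k}+U_{j,k}z_{i,k+1}+V_{j,k}z_{i',k+1}+\beta_kK_{j,k}y_{i'},\qquad y_i=K_{j,1}^{-1}z_{i,1},
$$
with the two middle terms omitted for $k=n$. By (14), $z_{i,k}=K_{j,k}u_k(D)y_0$ is a solution, and along it $y_i=y_0$. The error system is a stable cascade, so (O1) and (O2) hold. $\square$

By Theorem 3.2(iii), the dimension of an adaptive LTI observer must grow with the length of the chain. Our last result removes this growth by sending the coefficients $\beta_k$ over a single scalar signal.

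**Theorem 3.4.** Under Assumption 1, for every $\mu>0$, there is a distributed output observer, periodic in $t$, that is adaptive over all $a$ of degree $n$ whose roots have real parts below $\mu$. Its errors decay exponentially. Each informed follower has $pn$ states, and each uninformed follower has at most $3(p+2)\lfloor\log_2(n+1)\rfloor+1$ states.

*Proof:* Write each $k\ge1$ as $k=2^{j+1}-1+\tau$ with $j\ge0$ and $0\le\tau<2^{j+1}$, and put
$$
Z_k=\{-\tau,\ 2^j-\lfloor\tau/2\rfloor\}+2^{j+1}\mathbb Z .
$$
For $\tau=0$ this set is $2^j\mathbb Z$, and for the last value of $\tau$ it is $1+2^{j+1}\mathbb Z$. Thus $Z_1=\mathbb Z$, and $m\in Z_k$ implies that $m$ or $m-1$ lies in $Z_{k+1}$. For each $j$, an integer belongs to at most three of these sets. It therefore belongs to at most $3\lfloor\log_2(n+1)\rfloor$ of $Z_1,\dots,Z_n$.

An informed follower runs (6). It transmits the estimates $z_{i,k}$ of $u_k(D)y_0$ formed from $\zeta_i$, together with $\omega_i=\sum_{k=1}^n\beta_k\cos kt$. An uninformed follower runs $\dot\omega_i=\mu(\omega_{i'}-\omega_i)$. In periodic steady state, $\omega_i=\sum_k\beta_k\psi_{i,k}(t)$, where $\psi_{i,k}$ is a nonzero sinusoid of frequency $k$ that does not depend on $\alpha_0$.

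These sinusoids are linearly independent on $(0,\pi)$. Hence there are smooth $2\pi$-periodic functions $q_{i,k}$, supported in $(0,\pi)$ modulo $2\pi$, such that
$$
\int_0^\pi e^{\mu t}q_{i,k}\psi_{i,m}\,dt=\begin{cases}1-e^{-2\pi\mu},&m=k,\\0,&m\ne k.\end{cases}
$$
Let $\gamma\ge0$ be smooth and $2\pi$-periodic, with mean $\mu$ and support in $(\pi,2\pi)$ modulo $2\pi$. Write $\bar t=t\bmod2\pi$. For each $k\le n$ with $\ell_i\in Z_k$, an uninformed follower runs
$$
\begin{aligned}
\dot\theta_{i,k}&=-\mu\theta_{i,k}+q_{i,k}(t)\,\omega_i,\\
\dot{\hat\beta}_{i,k}&=\gamma(t)\big(e^{\mu\bar t}\theta_{i,k}-\hat\beta_{i,k}\big),\\
\dot z_{i,k}&=-\mu z_{i,k}+z^+_{i,k}+\hat\beta_{i,k}\,y_{i'},
\end{aligned}
$$
and sets $y_i=z_{i,1}$. Here $z^+_{i,n}=0$. For $k<n$, $z^+_{i,k}$ is $z_{i,k+1}$ if $\ell_i\in Z_{k+1}$, and $z_{i',k+1}$ otherwise. The number of states is as claimed.

The periodic solution of the first equation equals $e^{-\mu\bar t}\beta_k$ for $\bar t\in(\pi,2\pi)$. Along it, $\hat\beta_{i,k}\equiv\beta_k$ and $z_{i,k}=u_k(D)y_0$ solve the other two equations. This proves (O2).

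For arbitrary initial states, the cascade structure gives $\hat\beta_{i,k}-\beta_k=O(e^{-\mu't})$ for every $\mu'<\mu$. Hence $(\hat\beta_{i,k}-\beta_k)y_0$ decays exponentially. With tildes denoting deviations from the exact solution,
$$
\dot{\tilde z}_{i,k}=-\mu\tilde z_{i,k}+\tilde z^+_{i,k}+\hat\beta_{i,k}\tilde y_{i'}+(\hat\beta_{i,k}-\beta_k)y_0 .
$$
Induction on $\ell_i$, and downward on $k$, gives exponential decay and thus (O1). $\square$

**Remark 3.2.** The reduction has a price. The observer (2) uses no spanning tree, and it delivers $\alpha_0$ and $\zeta_0$ as well as $y_0$. Our observers need a fixed tree and are designed only to deliver $y_0$. We make no claim about their transients or their sensitivity to noise.

## 4 Example

Consider the leader of the example in [2], for which $a(s)=s^5+5s^3+4s$ and $p=3$, and place its four followers on a chain. Follower $1$ runs (6), and the others run
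$$
\begin{aligned}
\dot y_2&=-y_2+\mathcal C_0(\mathcal S_0+I)\zeta_1, &\qquad \dot z_2&=-z_2+\mathcal C_0(\mathcal S_0+I)^3\zeta_1,\\
\dot y_3&=-y_3+z_3, & \dot z_3&=-z_3+z_2,\\
\dot y_4&=-y_4+z_3 .
\end{aligned}
$$
The two terms containing $\zeta_1$ are computed by follower $1$, so no other follower uses $\alpha_0$. The exact solution is $z_2=(D+1)^2y_0$, $z_3=(D+1)y_0$ and $y_i=y_0$. The dimensions are those of Theorem 3.1(ii). Table 1 compares this observer with the two considered in [2].

**Table 1.** Adaptive observers on a chain of four followers.

| Observer | States of followers 1–4 | Total | Scalars sent on links 1→2, 2→3, 3→4 |
|---|---|---|---|
| State based, as counted in [2] | 45, 45, 45, 45 | 180 | 45, 45, 45 |
| Output based (2) | 20, 20, 20, 20 | 80 | 8, 8, 8 |
| This paper | 15, 6, 6, 3 | 30 | 6, 3, 3 |

Next, let $p=1$ and $a(s)=s^3+s$, known to all followers. Two states per uninformed follower then suffice on a chain of any length. Follower $1$ supplies the estimates $y_1$ of $y_0$ and $z_1$ of $(D-2)y_0$. The others run
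$$
\begin{aligned}
&i\text{ even:}&&\dot y_i=-y_i+z_{i-1}+3y_{i-1},&&\dot z_i=-z_i+2y_{i-1},\\
&i\text{ odd:}&&\dot y_i=-y_i+z_i+3y_{i-1},&&\dot z_i=-z_i+z_{i-1}-4y_{i-1}.
\end{aligned}
$$
The exact solution has $z_i=(D^2-D+2)y_0$ for even $i$ and $z_i=(D-2)y_0$ for odd $i$. All poles of these followers are at $-1$.

The saving grows with $n$. For a scalar signal made of a constant and fifty sinusoids, $n=101$ and (2) has $202$ states per follower. Theorem 3.1 uses at most $7$ states per uninformed follower, at any depth if $a$ is known, and up to depth $128$ in the adaptive case.

## 5 Conclusion

On a static graph, followers that know their positions can share the internal model of a linear leader. Each uninformed follower then needs a number of states that is only logarithmic in the degree of the leader's minimal polynomial. For scalar outputs on a chain, we have determined the minimal total dimension of LTI observers exactly, in both the known-model and the adaptive case.

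For smooth observers of a known leader with any $p$, the minimal average dimension on long chains lies asymptotically between $pH_n$ and $p\kappa_n$. These differ by a factor of at most $1/\ln2$, since $H_n\ge\ln(n+1)$ and $\kappa_n\le\log_2(n+1)$. The lower value is attained when $1,\dots,n$ all divide $p$. The exact constant for general $p$, and for nonlinear observers with $p=1$, remains open.
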